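# Bayesian Supervised Clustering of Undirected Networks from a Single Population, with Exact Limits for the Number and Size of Spurious Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by brain connectome studies, Guha and Guhaniyogi (2021) cluster subjects with a Dirichlet process mixture of network response regressions. Each cluster has a low-rank, node-sparse coefficient and an intercept shared by all edges. This article asks what the posterior reports when there is only one population, whose members differ by a Gaussian shift in overall connectivity. With $n$ subjects and $p=n^{\theta+o(1)}$ nodes, we prove that the posterior number of clusters is $n^{\min\{\theta,(1+\theta)/3,1\}+o(1)}$. For $1/2<\theta<2$ it is asymptotic to an explicit constant times $\{np/\log(np)\}^{1/3}$. When $p$ is at least of order $n$, we find the sharp threshold at which the population first splits, an edge correlation of order only $\log(np)/(np)$. For all but countably many $\theta>2$, almost all clusters have one and the same finite size, given by a step function of $\theta$. In an explicit part of that range they also select almost every node, including those unrelated to the predictor. When $p$ is at least of order $n$, adding a subject specific intercept restores the single cluster.

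**Keywords:** Bayesian mixture modeling, Hypergraph matching, Network node selection, Number of clusters, Optimal quantization.

## 1 Introduction

Connectome studies record a weighted network for each subject, together with predictors such as a creativity score, age and sex. It is of scientific interest whether the subjects form groups that relate their networks to the predictors in different ways. The network response mixture model (NRMM) of Guha and Guhaniyogi (2021) addresses this question, and reports seven groups among 73 subjects with networks on 68 brain regions.

The NRMM has an unusual combination of features. The predictor of interest acts through a low-rank matrix with order $p$ parameters. The intercept and the auxiliary predictors act identically on all $p(p-1)/2$ edges, and the edges are independent within a cluster. The model therefore measures the overall connectivity of a subject with standard error of order $1/p$, and must explain it by a few cluster level coefficients. Yet subjects can be expected to differ a little in overall connectivity. We ask how many clusters such differences produce on their own, and what these clusters look like.

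The answer comes from a balance of two terms. A new cluster improves the fit to overall connectivity, but it has to learn the low-rank coefficient afresh. We compute both terms to leading order under the full hierarchical prior, with unknown error variance, rank, signs and active nodes. This yields a cube-root law with its exact constant, a sharp threshold for splitting, and a regime in which clusters of a single size occur.

Most theory on the posterior number of clusters keeps the dimension fixed. For data from a finite mixture, Miller and Harrison (2014) prove inconsistency of the Dirichlet process (DP), and Ascolani *et al.* (2023) give conditions under which a prior on its concentration parameter restores consistency. Ascolani (2026) obtains the order $\log n$ when that parameter is fixed and large enough. Cai *et al.* (2021) show that the number of components diverges under a misspecified kernel, without a rate. In the opposite limit, with $n$ fixed and the dimension growing, Chandra *et al.* (2023) give conditions under which the posterior chooses either one cluster or $n$ clusters. Our results let both quantities grow and determine the behavior between these extremes. To our knowledge, neither the exact constants nor the selection of a nontrivial cluster size has a counterpart in this literature.

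The link between DP mixtures and penalized $k$-means is known. Kulis and Jordan (2012) obtain it by sending the kernel variance and the concentration parameter to zero. Rajkowski (2019) studies the posterior mode through a variational problem, and shows that its number of clusters can be made arbitrarily large by shrinking the kernel covariance. Here no hyper-parameter is rescaled, the penalty is generated by the network prior, and the conclusions concern the whole posterior. We also use classical quantization theory (Graf and Luschgy, 2000) and a matching theorem of Kahn (1996).

Section 2 describes the fitted model and the data. Section 3 states the results, Section 4 discusses the connectome application, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Clustering under Subject Level Shifts: Model and Prior Formulation

### 2.1 Notations and Framework

For $i=1,\dots,n$, let $y_i\in\mathbb R^q$, $q=p(p-1)/2$, list the edge weights of an undirected network on $p$ nodes. Subject $i$ has one predictor of interest $x_i$ and $l\ge0$ auxiliary predictors $z_i$. Put $w_i=(1,z_i')'$ and $d=l+1$. The data come from the single population

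$$y_i=\mathbf 1_q(w_i'\gamma_T+b_i)+x_i\beta_T+\sigma_Te_i,\qquad b_i\sim N(0,\rho\sigma_T^2),\quad e_i\sim N(0,I_q).\tag{1}$$

All $b_i$ and $e_i$ are independent of each other and of the predictors. Given the predictors, any two edges of a subject have correlation $\rho/(1+\rho)$.

### 2.2 Fitted Model and Prior Distributions

We study the NRMM with untruncated stick breaking weights. The subjects are divided by a partition $\mathcal P$ drawn from a DP whose concentration parameter $\alpha$ has a gamma prior. Let $K$ be the number of clusters. For $i$ in a cluster $A\in\mathcal P$,

$$y_i\sim N_q(\mathbf 1_qw_i'\gamma_A+x_i\beta_A,\ \sigma^2I_q).\tag{2}$$

The variance $\sigma^2$ has an inverse gamma prior. Independently over clusters, $\gamma_A\sim N(0,I_d)$ and $\beta_A\sim G$. Under $G$, for $j<k$,

$$\beta_{jk}=u_j'\Lambda u_k,\qquad u_k\sim\xi_kN_R(0,M)+(1-\xi_k)\delta_{\mathbf 0},\qquad \xi_k\sim Ber(\zeta).$$

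Here $\zeta$ has a beta prior and $M\sim IW(\nu,I_R)$. The matrix $\Lambda$ is diagonal with entries in $\{-1,0,1\}$, and every such pattern has positive prior probability. The set of nodes selected by a cluster is $\Xi=\{k:\xi_k=1\}$.

## 3 Posterior Limits for the Clustering

We say that a statement holds *a posteriori* if its posterior probability tends to one in probability under (1). Convergence a posteriori is defined accordingly.

### 3.1 Framework and Main Results

The quantities $l,R,\gamma_T,\sigma_T$ and all hyper-parameters are fixed. The letters $c$ and $C$ denote positive constants whose values may change. We assume the following throughout.

**(A1)** $\log p/\log n\to\theta\in(0,\infty)$, and $\rho=\rho_n\ge0$ is bounded.

**(A2)** $\beta_{T,jk}=v_j'\Lambda_Tv_k$, where $v_k\in\mathbb R^r$ for a fixed $1\le r<R$, and $\Lambda_T$ is diagonal with entries $\pm1$. The set $S=\{k:v_k\ne0\}$ has size $s$, with $s/p\to\pi_0\in(0,1)$. Moreover, $c\le\|v_k\|\le C$ on $S$ and $\sum_kv_kv_k'\succeq cpI_r$.

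**(A3)** The pairs $(x_i,z_i)$ are i.i.d. from a fixed law with bounded support, and $|x_i|\ge c$.

Assumption (A2) describes a coefficient of rank $r$ in which a fixed fraction of the nodes is active, as in the simulations of Guha and Guhaniyogi (2021). Assumption (A3) makes every subject informative about $\beta_T$.

**Theorem 3.1** *Let $\rho>0$ be fixed. Then, a posteriori,*

$$\frac{\log K}{\log n}\to\min\Big\{\theta,\ \frac{1+\theta}3,\ 1\Big\}.$$

*If $1/2<\theta<2$, then a posteriori*

$$K=(1+o(1))\,\sqrt3\,\left\{\frac{\pi\rho\,np}{4r\pi_0\log(np)}\right\}^{1/3}.\tag{3}$$

To explain (3), let $D_k=\min_{a_1,\dots,a_k}E\min_h(Z-a_h)^2$ be the optimal $k$-point quantization error of $Z\sim N(0,1)$. We show that $K$ asymptotically minimizes

$$F(k)=nq\rho D_k+k\,rs\log(np/k),\qquad 1\le k\le n.\tag{4}$$

The first term is the price of rounding the shifts $b_i$ to $k$ levels. The second is the price of learning $\beta_T$ separately in $k$ clusters. Neither involves the fitted rank $R$ or any hyper-parameter. The same objective tells how small $\rho$ must be to do no harm.

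**Theorem 3.2** *Suppose that $\liminf p/n>0$ and*

$$\frac{\rho\,np}{r\pi_0\log(np)}\to\lambda\in[0,\infty).$$

*Then, a posteriori, $K$ is a minimizer of $k+\lambda D_k/2$. In particular, $K=1$ if $\lambda<\pi$, and $K\ge2$ if $\lambda>\pi$.*

For $\theta>2$, formula (3) would exceed $n$, and one might expect every subject to be alone. However, a small group can share a cluster if its shifts happen to be almost an affine function of its predictors. For $m\ge1$ define

$$\mu_m=(m-1)\Big(1-\frac2\theta\Big)-l,\qquad \kappa_m=\begin{cases}r\pi_0,&\mu_m\le0,\\ r+\mu_m,&0<\mu_m<1,\\ \infty,&\mu_m\ge1.\end{cases}$$

Call $\theta>2$ *regular* if $\mu_m\notin\{0,1\}$ for all $m\ge2$ and $\kappa_m/m$ has a unique minimizer $m^*$. All but countably many $\theta>2$ are regular.

**Theorem 3.3** *Let $\rho>0$ be fixed, let $\theta>2$ be regular, and let $(x_i,z_i)$ have a bounded density. For every $\epsilon>0$, a posteriori, at least $(1-\epsilon)n$ subjects lie in clusters that have exactly $m^*$ members and satisfy*

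*(i) $|\Xi\,\triangle\,S|\le\epsilon p$, if $\mu_{m^*}\le0$;*

*(ii) $|\Xi|\ge(1-\epsilon)p$, if $\mu_{m^*}>0$.*

*In particular, $K/n\to1/m^*$ a posteriori.*

**Corollary 3.4** *If in addition $l\ge1$ and $\pi_0\le1/2$, then (i) applies and $m^*=1+\lfloor l\theta/(\theta-2)\rfloor$.*

With two auxiliary predictors, the corollary gives triples for $\theta>6$, quadruples for $4<\theta<6$ and quintuples for $10/3<\theta<4$.

In case (ii), a cluster adds a small constant to every entry of $\beta_T$. This lets it use $x_i$ as one more regressor for the shifts, at the price of activating almost all nodes. For example, take $l=1$, $r=2$ and $\theta=4.5$. If $\pi_0=0.4$, the subjects form pairs that select essentially the correct nodes. If $\pi_0=0.7$, they form quadruples that select essentially every node.

Our last result concerns a simple repair.

**Proposition 3.5** *Suppose that $\liminf p/n>0$. Add $\mathbf 1_qa_i$ to the mean in (2), where the $a_i$ have independent $N(0,\varsigma^2)$ priors for any fixed $\varsigma>0$. Then $K=1$ a posteriori.*

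Apart from the upper bound for $\theta\le1/2$, the proofs use the DP only through the inequality

$$\Pi(\mathcal P)\ge(eK)^{-Cn}\quad\text{for every partition }\mathcal P.\tag{5}$$

The other conclusions therefore hold for every prior satisfying (5). Examples are the Pitman–Yor process and the finite mixture with uniform Dirichlet weights and a geometric prior on the number of components.

## 4 Implications for the Brain Connectome Dataset

The dataset of Guha and Guhaniyogi (2021) has $n=73$ and $p=68$, so that $\log p/\log n$ is close to one. For illustration, take $r=2$ and $\pi_0=0.4$ from their first simulation case. The threshold of Theorem 3.2 then evaluates to $\rho\approx0.004$. Formula (3) evaluates to $14.4\,\rho^{1/3}$, which equals seven at an edge correlation of about $0.10$.

These figures come from asymptotic formulas evaluated at a small sample size. We have not reanalyzed the data, and we do not claim that the seven reported clusters are artifacts. The figures do suggest refitting with subject specific intercepts before interpreting the clusters as distinct relationships with creativity.

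## 5 Conclusion and Future Work

A continuous difference in overall connectivity is enough to make the NRMM divide one population into many clusters. Their number depends on the resolution of the network as well as on the sample size. For very large networks, the same mechanism can invalidate node selection.

For $\theta\le1/2$, for $\theta=2$ and for irregular $\theta>2$, we have determined only the exponent of $K$. Finer limits there remain open, as do extensions to several true populations and to subject level shifts of individual nodes. All results concern the exact posterior, and make no claim about the mixing of a sampler.

## A Appendix: The Number of Clusters

Put $L=\log n$, so that $\log p\asymp L$. Statements about the data are understood to hold with probability tending to one.

Write $g=\gamma-\gamma_T$ and $\beta-\beta_T=\delta\mathbf 1_q+\Delta$, where $\mathbf 1_q'\Delta=0$. The variables $t_i=b_i+\sigma_T\mathbf 1_q'e_i/q$ are i.i.d. $N(0,\tau^2)$, with $\tau^2=\sigma_T^2(\rho+1/q)$. They are independent of the predictors, and $\max_i|t_i|\le L$. For a set $A$ of subjects, let $X_A=\sum_{i\in A}x_i^2$ and

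$$Q_A(g,\delta)=\sum_{i\in A}(t_i-w_i'g-x_i\delta)^2,\qquad V_A=X_A\|\Delta\|^2-2\sigma_T\sum_{i\in A}x_ie_i'\Delta.$$

Split each residual into its components along and orthogonal to $\mathbf 1_q$. The posterior of $(\sigma^2,\mathcal P)$ is then proportional to

$$\Pi(d\sigma^2)\,\sigma^{-nq}e^{-W/(2\sigma^2)}\ \Pi(\mathcal P)\,e^{-\ell(\mathcal P)/2}.\tag{6}$$

Here $W\sim\sigma_T^2\chi^2_{n(q-1)}$ is free of the parameters, and $\ell(\mathcal P)=\sum_{A\in\mathcal P}\ell(A)$ with

$$\ell(A)=-2\log\iint\exp\Big\{-\frac{qQ_A(g,\delta)+V_A}{2\sigma^2}\Big\}\,\Pi(d\gamma)\,G(d\beta).\tag{7}$$

We call $\ell$ the *cost*. It depends on $\sigma^2$.

**Lemma A.1** *Simultaneously for all nonempty $A$ and all $\beta$ generated by $G$,*

$$\tfrac12X_A\|\Delta\|^2-\Omega_A\le V_A\le\tfrac32X_A\|\Delta\|^2+\Omega_A,\qquad \Omega_A=C\{p+|A|\log(en/|A|)\}.$$

*Moreover, $\Omega_A\le Cp|A|$ and $\sum_{A\in\mathcal P}\Omega_A\le C\{Kp+n\log(eK)\}$.*

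**Proof** Let $E_A$ be the symmetric matrix with zero diagonal and upper triangle $X_A^{-1/2}\sum_{i\in A}x_ie_i$. Given the predictors, these entries are independent standard normal. Hence $P(\|E_A\|_{op}>C\sqrt p+u)\le e^{-u^2/4}$. There are at most $(en/m)^m$ sets of size $m$, so a union bound gives $\|E_A\|_{op}^2\le C\{p+|A|\log(en/|A|)\}$ for all $A$.

The vector $\Delta$ is the upper triangle of a symmetric matrix $B$ of rank at most $R+r+1$. To avoid its diagonal we use the standard decoupling device (Vershynin, 2018, Section 6.1). For a set $J$ of nodes, the block $B_{J,J^c}$ has Frobenius norm at most $\|\Delta\|$, and hence nuclear norm at most $C\|\Delta\|$. A uniformly random $J$ separates each pair of nodes with probability $1/2$. Therefore

$$\Big|\sum_{j<k}E_{A,jk}B_{jk}\Big|=2\,\big|\mathbb E_J\langle (E_A)_{J,J^c},B_{J,J^c}\rangle\big|\le C\|E_A\|_{op}\|\Delta\|.$$

The bounds on $V_A$ follow from $2ab\le a^2/2+2b^2$. The bound on the sum is Jensen's inequality. ∎

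**Lemma A.2** *Let $\mathcal N_h=\{\|\Delta\|\le ph\}$. For fixed $0<c_1<c_2$, the following hold uniformly over $n^{-c_2}\le h\le n^{-c_1}$.*

*(a) On $\mathcal N_h$ we have $|S\setminus\Xi|=o(p)$. For $s'\le p$,*

$$G(\mathcal N_h,\ |\Xi|\ge s')\le h^{rs'}e^{o(pL)}.$$

*In particular, $G(\mathcal N_h)\le h^{rs}e^{o(pL)}$.*

*(b) Let $hL^2\le\delta_0\le1$. On $\mathcal N_h\cap\{|\delta|\ge\delta_0\}$ we have $|\Xi|=p-o(p)$. This event has probability at most $h^{rp}(h/\delta_0)^pe^{o(pL)}$.*

*(c) $G(\|\beta-\beta_T\|_\infty\le h)\ge h^{rs}e^{-Cp}$. If $\max(h,1/p)\le\delta_0\le1$, then also*

$$G(\|\beta-\beta_T-\delta_0\mathbf 1_q\|_\infty\le h)\ge h^{rp}(h/\delta_0)^pe^{-Cp}.$$

**Proof** *A Gaussian estimate.* Let $Y_k$, $k\in J'$, be at most $p$ i.i.d. centered Gaussian vectors of fixed dimension, with an arbitrary covariance $\Sigma$. Let $a_k$ be fixed vectors with $\sum_{J'}a_ka_k'\succeq cpI$, and let $h_j=o(1)$. Then

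$$P\big(|Y_{kj}-a_{kj}|\le h_j\text{ for all }k,j\big)\le\prod_j(Lh_j)^{|J'|}+e^{-cpL^2}.\tag{8}$$

If $\Sigma\succeq L^{-2}I$, bounding the density gives the first term. Otherwise some unit direction has variance below $L^{-2}$. On the event in (8), the squared projections of the $Y_k$ on that direction sum to at least $cp/2$. A chi-square tail bound then gives the second term.

*Reference nodes.* Let $\tilde v_k=(v_k',1)'$. For any $(a,a_0)$,

$$\sum_k(a'v_k+a_0)^2\ge\max\{(p-s)a_0^2,\ cp\|a\|^2-pa_0^2\}.$$

Hence $\sum_k\tilde v_k\tilde v_k'\succeq cpI$. Random sampling and Chebyshev's inequality yield a fixed set $J$ of $\lceil p/L\rceil$ nodes with $\sum_J\tilde v_k\tilde v_k'\succeq c|J|I$.

Let $\tilde V_J$ and $U_J$ have rows $\tilde v_j'$ and $u_j'$, $j\in J$. Put $\Theta=(\tilde V_J'\tilde V_J)^{-1}\tilde V_J'U_J\Lambda$. The edges between $J$ and a node $k\notin J$ give

$$\Theta u_k=\begin{pmatrix}\Lambda_Tv_k\\ \delta\end{pmatrix}+\varepsilon_k,\qquad \sum_{k\notin J}\|\varepsilon_k\|^2\le\frac{C\|\Delta\|^2}{|J|}.$$

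Call $k\notin J$ good if $\|\varepsilon_k\|\le Lh$. On $\mathcal N_h$ the last sum is at most $CpLh^2$, so all but $O(p/L)$ nodes are good. A good node with $u_k=0$ has $\|v_k\|\le Lh$ and forces $|\delta|\le Lh$. This proves the claims about $\Xi$ in (a) and (b).

*Upper bounds.* Condition on $\Lambda,M,\Xi$ and $U_J$. The vectors $\Theta u_k$, $k\in\Xi\setminus J$, are then i.i.d. centered Gaussian. Take a union bound over the at most $2^p$ possible sets $J'$ of good nodes in $\Xi$.

For (a), the set $J'$ omits only $o(p)$ nodes of $S$ and of $\Xi$. Apply (8) to the first $r$ coordinates, with $a_k=\Lambda_Tv_k$ and $h_j=Lh$. The resulting bound is $2^p\{(L^2h)^{r(s'-o(p))}+e^{-cpL^2}\}$, as required.

For (b), condition also on $u_{k_0}$ for the first node $k_0$ of $J'$, and remove it from $J'$. The last coordinate $\hat\delta$ of $\Theta u_{k_0}$ is within $Lh$ of $\delta$, so only $|\hat\delta|\ge\delta_0/2$ is relevant. Divide the last coordinate of every other $\Theta u_k$ by $\hat\delta$. Now apply (8) with $a_k=((\Lambda_Tv_k)',1)'$, the additional tolerance $h_{r+1}=4Lh/\delta_0=o(1)$, and $|J'|=p-o(p)$.

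*Lower bounds.* With probability at least $e^{-Cp}$, we have $\Lambda=\mathrm{diag}(\Lambda_T,0)$, $\Xi=S$ and $I/2\preceq M\preceq2I$. Given this, the first $r$ coordinates of $u_k$ are within $ch$ of $v_k$ for all $k\in S$ with probability at least $(ch)^{rs}$. This proves the first bound in (c).

For the second, require $\Lambda=\mathrm{diag}(\Lambda_T,1,0)$ and $|\Xi|=p$. Require also that $M^{-1}$ be within $1/2$, in operator norm, of the identity matrix with its $(r+1)$th diagonal entry replaced by $1/\delta_0$. Since $1/\delta_0\le p$, the Wishart density shows that these events have probability at least $e^{-Cp}$.

Consider the box centered at $(v_k',\sqrt{\delta_0})'$ with half-widths $ch,\dots,ch,ch/\sqrt{\delta_0}$. The first $r+1$ coordinates of $u_k$ have density at least $c/\sqrt{\delta_0}$ on this box, so it has probability at least $ch^{r+1}/\delta_0$. If every node falls in its box, then $\|\beta-\beta_T-\delta_0\mathbf 1_q\|_\infty\le h$. ∎

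Let $Q_A^*=\min_{g,\delta}Q_A(g,\delta)$ and $\bar Q_A=\sum_{i\in A}(t_i-\bar t_A)^2$, where $\bar t_A$ is the mean over $A$. Put $h_A=L/\sqrt{p|A|}$.

**Lemma A.3** *Uniformly in $A$ and in $\sigma^2\in[\sigma_T^2/2,2\sigma_T^2]$,*

$$\ell(A)\ge qQ_A^*/\sigma^2+rs\log(p|A|)-o(pL)-C\Omega_A,$$

$$\ell(A)\le(1+o(1))\,q\bar Q_A/\sigma^2+rs\log(p|A|)+o(pL)+C\Omega_A.$$

**Proof** Outside $\mathcal N_{h_A}$ we have $X_A\|\Delta\|^2\ge cpL^2$. By Lemma A.1, the integral in (7) is at most

$$e^{-qQ_A^*/(2\sigma^2)+C\Omega_A}\{G(\mathcal N_{h_A})+e^{-cpL^2}\}.$$

Lemma A.2(a) gives the first inequality.

For the second, put $h=(p|A|)^{-1/2}$. Restrict the integral to $\|\beta-\beta_T\|_\infty\le h$ and to $g$ within $h$ of $(\bar t_A,0,\dots,0)'$. There $V_A\le C\Omega_A$ and $qQ_A\le(1+L^{-1/2})q\bar Q_A+CpL^{1/2}$. By Lemma A.2(c) and $|\bar t_A|\le L$, this region has prior mass at least $h^{rs}e^{-Cp}$. ∎

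**Lemma A.4** *The DP satisfies (5), and $\sigma^2\to\sigma_T^2$ a posteriori. If a partition $\mathcal P_0$, which may depend on the data, has at most $k$ clusters, then for every family $\mathcal F$ of partitions,*

$$\Pi(\mathcal F\mid\sigma^2,\text{data})\le\exp\Big[-\tfrac12\Big\{\min_{\mathcal P\in\mathcal F}\ell(\mathcal P)-\ell(\mathcal P_0)\Big\}+Cn\log(ek)\Big].\tag{9}$$

**Proof** For $\alpha\in[1/2,1]$,

$$\Pi(\mathcal P\mid\alpha)=\frac{\alpha^K\prod_A(|A|-1)!}{\alpha(\alpha+1)\cdots(\alpha+n-1)}\ge4^{-n}\frac{\prod_A|A|!}{n!}\ge(4K)^{-n}.$$

This proves (5), and (9) follows from (6).

By Lemma A.1, $\sum_{\mathcal P}\Pi(\mathcal P)e^{-\ell(\mathcal P)/2}\le e^{Cnp/\sigma^2}$ for every $\sigma^2$. Near $\sigma_T^2$, Lemma A.3 and the partition into singletons bound this sum below by $e^{-CnpL}$. Also $W=nq\sigma_T^2(1+o(1))$ and $pL=o(q)$. The marginal likelihood of $\sigma^2$ is thus everywhere at most

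$$\exp\Big[-\frac{nq}2\Big\{\log\sigma^2+(1-o(1))\frac{\sigma_T^2}{\sigma^2}\Big\}\Big],$$

and it matches this bound up to $e^{o(nq)}$ near $\sigma_T^2$. The function $\log\sigma^2+\sigma_T^2/\sigma^2$ has a well separated minimum at $\sigma_T^2$. Since the prior is proper with a positive density, consistency follows. ∎

From now on we condition on $\sigma^2$ in a slowly shrinking neighborhood of $\sigma_T^2$. All estimates are uniform over this neighborhood.

We use the following result (Graf and Luschgy, 2000, Theorem 6.2). If a density $f$ on $\mathbb R$ has a finite third absolute moment, its optimal $k$-point mean squared quantization error is asymptotic to $(\int f^{1/3})^3/(12k^2)$. In particular,

$$k^2D_k\to\sqrt3\,\pi/2,\qquad D_k\asymp k^{-2}.\tag{10}$$

**Lemma A.5** *Let $\bar k\le n^{1-c}$ and $\eta_n\to0$.*

*(a) Uniformly over $k\le\bar k$ and disjoint sets $A_1,\dots,A_k$ covering at least $(1-\eta_n)n$ subjects, $\sum_hQ^*_{A_h}\ge(1-o(1))n\tau^2D_k$.*

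*(b) For any deterministic sequence $k\le\bar k$, some partition with at most $k$ clusters has $\sum_A\bar Q_A\le(1+o(1))n\tau^2D_k$.*

**Proof** Rescale so that $\tau=1$. We first show that for every $\epsilon>0$ there is a $C_\epsilon$ such that, for all $k$ and all $a_1,\dots,a_k$,

$$E\min\Big\{\min_h(Z-a_h)^2,\ C_\epsilon/k^2\Big\}\ge(1-\epsilon)D_k.\tag{11}$$

Adjoin to the $a_h$ the midpoints of $\lceil\eta k\rceil$ equal subintervals of $[-t_0,t_0]$. If $C_\epsilon\ge t_0^2/\eta^2$, the left side of (11) is at least the error of the enlarged set on $[-t_0,t_0]$. The quoted theorem, applied to the truncated normal density, gives (11) for all large $k$ once $t_0$ is large and $\eta$ is small.

For each of the finitely many remaining $k$, the left side is continuous on the compact set $[-\infty,\infty]^k$ and increases with $C_\epsilon$. Its minimum therefore increases to $D_k$, which completes the proof of (11).

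The sets $\{\min_{h\le\bar k}(t-w'g_h-x\delta_h)^2>u\}$ are built in a fixed way from $2\bar k$ half-spaces, so their shatter coefficient is at most $n^{C\bar k}$. By the Vapnik–Chervonenkis inequality, their empirical and true probabilities differ uniformly by $O_P(\sqrt{\bar kL/n})=o_P(1)$. Integrating over $0\le u\le C_\epsilon/k^2$, the empirical and expected truncated errors of any $k$ regression functions differ by $o(k^{-2})$.

Given the predictors, such functions take at most $k$ values, so (11) bounds the expected truncated error below. Dropping $\eta_nn$ subjects changes the empirical one by $o(k^{-2})$. This proves (a).

For (b), assign each $t_i$ to the nearest point of an optimal $k$-point set. The empirical truncated error is at most $(1+o(1))D_k$. By (11), the excess over the truncation has mean at most $\epsilon D_k$. Apply Markov's inequality and let $\epsilon\to0$. ∎

**Lemma A.6** *Let $k_n$ minimize $F$ in (4). If $k_n\le n^{1-c}$ and $n\log(ek_n)=o(k_npL)$, then $F(K)/F(k_n)\to1$ a posteriori.*

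**Proof** By (10), $D_{Ck}\le D_k/2$ for a suitable integer $C$. Comparing $F(k_n)$ with $F(Ck_n)$ shows that $F(k_n)\asymp k_npL$. Since $\log(ek)/k$ decreases, the remainders in Lemma A.3 sum to $o(pL\max\{K,k_n\})$ for every partition. Note also that $q\tau^2/\sigma_T^2=q\rho+1$ and $n=o(F(k_n))$.

Take $\mathcal P_0$ from Lemma A.5(b) with $k=k_n$. Jensen's inequality gives $\sum_{A\in\mathcal P_0}\log(p|A|)\le k_n\log(np/k_n)$. Hence $\ell(\mathcal P_0)\le(1+o(1))F(k_n)$.

If $K>C_1k_n$ for a large constant $C_1$, then $\ell(\mathcal P)\ge\frac12Krs\log p\ge2F(k_n)$. Otherwise, let $K_1$ count the clusters with at least $n/(k_nL)$ members, and put $K_2=K-K_1$. The $K_2$ small clusters contain at most $C_1n/L$ subjects. Lemmas A.3 and A.5(a) give

$$\begin{aligned}\ell(\mathcal P)&\ge(1-o(1))nq\rho D_{K_1}+K_1rs\log(np/k_n)+K_2rs\log p-o(k_npL)\\&\ge(1-o(1))\{F(K_1)+K_2rs\log p\},\end{aligned}$$

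where we used $K_1\log(k_n/K_1)\le k_n$.

By (9), for every $\epsilon>0$ we have $F(K_1)+K_2rs\log p\le(1+\epsilon)F(k_n)$ a posteriori. As $F(K_1)\ge F(k_n)$, this forces $K_2rs\log p\le\epsilon F(k_n)$. Finally,

$$F(K)\le F(K_1)+K_2rs\log(np)\le(1+C\epsilon)F(k_n).\qquad∎$$

### Proof of Theorem 3.1

*The range $1/2<\theta<2$.* By (10), $F(k)\asymp np^2/k^2+kpL$. Every $k$ with $F(k)=O(\min F)$ is therefore of order $(np/L)^{1/3}$, and the conditions of Lemma A.6 hold. For such $k$,

$$F(k)=(1+o(1))\Big\{\frac{\sqrt3\,\pi\rho\,np^2}{4k^2}+\frac23\,r\pi_0\,p\,k\log(np)\Big\}.$$

The expression in braces is minimized at the value $k^*$ given by (3). Its ratio to its minimum is $\{(k^*/k)^2+2k/k^*\}/3$, which tends to one only if $k/k^*\to1$. This proves (3).

*Lower bounds in the other ranges.* Put $\theta^*=\theta$ if $\theta\le1/2$, and $\theta^*=1$ if $\theta\ge2$. By Lemmas A.3 and A.5(a), a partition with $K\le n^{\theta^*-\epsilon}$ has

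$$\ell(\mathcal P)\ge cnq/K^2-CnL\ge n^{1+2\theta-2\theta^*+\epsilon}.$$

If $\theta\le1/2$, Lemma A.5(b) with $k=p$ gives a partition of cost at most $C(p^2+n)L=n^{1+o(1)}$. If $\theta\ge2$, the singletons cost at most $n^{1+\theta+o(1)}$, and $1+\theta\le2\theta-1$. In both cases, (9) shows that $K>n^{\theta^*-\epsilon}$ a posteriori.

*Upper bound.* Since $K\le n$, it remains to show that $K\le pL^4$ a posteriori. We follow the usual comparison of prior mass with a lower bound on the evidence (Ghosal and van der Vaart, 2017, Chapter 8). Let $f_T(y)$ and $f(y)$ be the true and the marginal joint densities of the responses, given the predictors.

Take the $n_0\le CpL^2$ points $a_j=j/(pL)$ in $[-2L,2L]$, with weights $\omega_j\propto N(a_j\mid0,\rho\sigma_T^2)$. By Poisson summation, the Riemann sum of mesh $1/(pL)$ of a normal density with standard deviation at least $c/p$ is $1+O(e^{-cL^2})$. Apply this to the density of $b_i$ and to its conditional density given $t_i$. Uniformly in $|t|\le L$,

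$$\sum_j\omega_jN(t\mid a_j,\sigma_T^2/q)=(1+o(1/n))\,N(t\mid0,\tau^2).$$

Hence the mixture with weights $\omega_j$, atoms $(\gamma_T+(a_j,0,\dots,0)',\beta_T)$ and variance $\sigma_T^2$ has likelihood $(1+o(1))f_T(y)$.

For large $C$, changing the atoms and the variance by at most $n^{-C}$ in each coordinate changes every log kernel by at most $1/n$. By Lemma A.2(c), the first $n_0$ atoms of the DP and the variance lie in these neighborhoods with probability at least $e^{-Cn_0pL}$.

For $\alpha\in[1/2,1]$, the first $n_0$ stick breaking weights have joint density at least $2^{-n_0}$ on their simplex. They therefore exceed the numbers $(1-1/n)\omega_j$ with probability at least $(4nn_0)^{-n_0}$. Altogether,

$$f(y)\ge f_T(y)\,e^{-Cp^2L^3}.\tag{12}$$

Now put $h=p^{-1/4}$, so that $G(\mathcal N_h)\le e^{-p}$ by Lemma A.2(a). Outside $\mathcal N_h$, Lemma A.1 gives $V_{\{i\}}\ge cp^{3/2}$ for every $i$. For such $\beta$, the likelihood of a cluster is at most $e^{-p}$ times its likelihood at $\beta_T+\delta\mathbf 1_q$.

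Let $\tilde G$ be the restriction of $G$ to $\mathcal N_h$ plus $e^{-p}$ times the law of $\beta_T+\delta\mathbf 1_q$ under $G$. Its total mass is at most $2e^{-p}$. The contribution of $\{K>pL^4,\ \sigma^2\le2\sigma_T^2\}$ to $f(y)$ is bounded by the same expression computed with $\tilde G$, which we call $\tilde f(y)$.

We have $\int\tilde f\le(2e^{-p})^{pL^4}$. Markov's inequality gives $\tilde f(y)/f_T(y)\le n(2e^{-p})^{pL^4}$ with probability at least $1-1/n$. Together with (12), this proves the claim. ∎

### Proof of Theorem 3.2

The ratio $F(k)/\{rs\log(np)\}$ is at least $ck$, and it tends to $k+\lambda D_k/2$ for each fixed $k$. Thus $k_n$ is bounded. Lemma A.6 applies because $n=o(pL)$, and gives the first claim.

We have $D_1=1$ and $D_2=1-2/\pi$. So $k=2$ is better than $k=1$ when $\lambda>\pi$, and worse when $\lambda<\pi$. If $\lambda<\pi$, every $k\ge3$ is also worse, since $1+\lambda/2<3$. ∎

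### Proof of Proposition 3.5

Integrate out $a_i$. Up to a factor free of the parameters, this replaces $\sigma^{-1}\exp\{-q(t_i-w_i'g-x_i\delta)^2/(2\sigma^2)\}$ by

$$N(t_i\mid w_i'g+x_i\delta,\ \varsigma^2+\sigma^2/q).$$

This density is always at most $C$, and it is at least $ce^{-Ct_i^2}$ when $g,\delta,\sigma$ are bounded.

Center $g$ at zero in the proof of Lemma A.3. That lemma then holds with the terms in $Q$ replaced by $O(\sum_{i\in A}(1+t_i^2))$, which sum to $O(n)=o(pL)$. Lemma A.4 holds with $n(q-1)$ in place of $nq$. Consequently,

$$\ell(\mathcal P)=rs\sum_{A\in\mathcal P}\log(p|A|)+o(KpL).$$

The largest cluster has at least $n/K$ members, so the sum is at least $\log(np)+(K-1)\log p-\log K$. Every partition with $K\ge2$ thus costs at least $cpL$ more than the single cluster. Now apply (9). ∎

## B Appendix: Cluster Sizes and Selected Nodes

We work under the assumptions of Theorem 3.3. Then $\tau$ tends to a positive limit, and $\mu_m$ is strictly increasing in $m$. Put $\varepsilon=L/\sqrt p$. We shall use the identity

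$$n^{1-m}p^{(m-d-\mu)/2}=n^{\theta(\mu_m-\mu)/2+o(1)}.\tag{13}$$

**Lemma B.1** *Fix $m$, a constant $C$ and $\mu\in(0,1]$ with $\mu<\mu_m$. There are only $o(n)$ sets $A$ of size $m$ such that $Q_A(g,\delta)\le C\varepsilon^2$ for some $g$ and some $|\delta|\le p^{(\mu-1)/2}$. If $\mu=1$, this holds with $\delta$ unrestricted.*

**Proof** Condition on the predictors. For fixed $\delta$, $\min_gQ_A$ is the squared norm of a Gaussian vector with covariance $\tau^2I$ in dimension at least $m-d$. It is $O(\varepsilon^2)$ with probability $O(\varepsilon^{m-d})$.

It suffices to consider $O(p^{\mu/2})$ values of $\delta$ on a grid of mesh $p^{-1/2}$. By (13), the expected number of sets is at most $n^{1-\theta(\mu_m-\mu)/2+o(1)}=o(n)$.

If $\delta$ is unrestricted, the residual dimension is at least $m-d-1$. This gives the same bound with $\mu=1$. ∎

For the converse we use the fractional form of the Frankl–Rödl–Pippenger theorem, due to Kahn (1996).

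> For every $m\ge2$ and $\epsilon>0$ there is an $\epsilon'>0$ with the following property. Suppose that the $m$-subsets of a finite set carry nonnegative weights. Suppose that the sets containing any one point have total weight at most $1$, and those containing any two distinct points have total weight at most $\epsilon'$. Then there is a family of disjoint sets of positive weight whose number is at least $(1-\epsilon)$ times the total weight.

**Lemma B.2** *Fix $m\ge2$ and $\mu\in[0,1)$ with $\mu>\mu_m$. Put $h=p^{-1/2}$ and $\delta_0=p^{(\mu-1)/2}$. All but $o(n)$ subjects can be divided into sets $A$ of size $m$, each of which admits $\|g\|\le L$ and $\delta\in[\delta_0,2\delta_0]$ with*

$$|t_i-w_i'g-x_i\delta|\le h\quad\text{for all }i\in A.$$

**Proof** *Weights.* Fix $\epsilon>0$, then a large $t_0$, and then a small $\eta>0$. Let $\vartheta=(g,\delta)$ have a law $\Gamma$ with independent coordinates. The intercept is $N(0,\tau^2)$, the $l$ slopes are uniform on $[0,\eta]$, and $\delta$ is uniform on $[\delta_0,2\delta_0]$. For an observation $O=(x,z,t)$, put

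$$\phi_\vartheta(O)=\frac{1\{|t|\le t_0,\ |t-w'g-x\delta|\le h\}}{2h\,N(t\mid0,\tau^2)},\qquad \psi(A)=\int\prod_{i\in A}\phi_\vartheta(O_i)\,\Gamma(d\vartheta).$$

Give each $m$-set $A$ the weight $\psi(A)/\binom{n-1}{m-1}$. For large $n$, every set of positive weight has the property in the lemma. Let $d_i$ be the total weight of the sets containing $i$, and $d_{ij}$ that of the sets containing both $i$ and $j$.

*First moments.* We have $E\phi_\vartheta(O)\le1$, with equality if the intercept has modulus at most $t_0-1/2$. Hence $E(d_i\mid O_i)\le\int\phi_\vartheta(O_i)\,\Gamma(d\vartheta)$, with equality if $|t_i|\le t_0-1$.

For $|t_i|\le t_0$, this integral is an average of ratios $N(a\mid0,\tau^2)/N(t_i\mid0,\tau^2)$ with $|a-t_i|\le C\eta$. For $|t_i|>t_0$ it vanishes. We may thus choose $t_0$ and $\eta$ so that

$$E(d_i\mid O_i)\le1+\epsilon,\qquad Ed_i\ge1-\epsilon.\tag{14}$$

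*Second moments.* The predictors have a bounded density and bounded support. So $P(|(w',x)a|\le2h)\le Ch/\|a\|$ for every $a\ne0$, and

$$E\{\phi_\vartheta(O)\phi_{\tilde\vartheta}(O)\}\le C/\max(h,\|\vartheta-\tilde\vartheta\|).$$

If $|A\cap A'|=j\ge2$, it follows that

$$E\{\psi(A)\psi(A')\}\le\chi_j:=C\iint\max(h,\|\vartheta-\tilde\vartheta\|)^{-j}\,\Gamma(d\vartheta)\,\Gamma(d\tilde\vartheta).$$

For $j\le d$ we have $\chi_j\le CL$, because $g$ has a bounded density on $\mathbb R^d$. For $j>d$ we use that $\Gamma$ has density at most $C/\delta_0$ on $\mathbb R^{d+1}$. This gives

$$\chi_j\le CLh^{d+1-j}/\delta_0=CLp^{(j-d-\mu)/2}.$$

By (13) and $\mu_j\le\mu_m<\mu$, we get $n^{1-j}\chi_j\to0$ for $2\le j\le m$. Counting pairs of sets by the size of their intersection gives

$$E\,\mathrm{var}(d_1\mid O_1)\le C\sum_{j=2}^mn^{1-j}\chi_j=o(1),\qquad Ed_{12}^2\le C\sum_{j=2}^mn^{-j}\chi_j=o(1/n).$$

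Therefore $\sum_i\{d_i-E(d_i\mid O_i)\}^2=o(n)$ and $\sum_{i<j}d_{ij}^2=o(n)$.

*Matching.* By (14) and the law of large numbers, the total weight $\sum_id_i/m$ is at least $(1-\epsilon-o(1))n/m$. Delete every set containing a subject with $d_i>1+2\epsilon$ or a pair with $d_{ij}>\epsilon'$. By the last two estimates, this removes weight $o(n)$. Divide the remaining weights by $1+2\epsilon$, apply Kahn's theorem, and let $\epsilon\to0$. ∎

### Proof of Theorem 3.3

Put $\kappa^*=\kappa_{m^*}/m^*$. Fix $\eta>0$ smaller than every positive $\mu_m$.

*A partition of low cost.* If $m^*=1$, take the singletons. Otherwise apply Lemma B.2 with $m=m^*$, and leave the unmatched subjects as singletons. Take $\mu=0$ if $\mu_{m^*}<0$, and take $\mu$ slightly larger than $\mu_{m^*}$ if $\mu_{m^*}>0$.

For a matched set with parameters $(g,\delta)$, restrict (7) to $\gamma$ within $p^{-1/2}$ of $\gamma_T+g$. Restrict $\beta$ to lie entrywise within $p^{-1/2}$ of $\beta_T$ if $\mu=0$, and of $\beta_T+\delta\mathbf 1_q$ if $\mu>0$. On this region $qQ_A+V_A\le Cp$.

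By Lemma A.2(c), the cost is at most $rs\log p+Cp$ in the first case, and $(r+\mu)p\log p+Cp$ in the second. A singleton costs $(r\pi_0+o(1))p\log p$ by Lemma A.3. We obtain a partition with

$$\ell(\mathcal P_0)\le(\kappa^*+\eta)\,np\log p.\tag{15}$$

*Exceptional sets.* Let $m_1$ be the least $m$ with $\mu_m>1$, and put $\delta_m=p^{(\mu_m-\eta-1)/2}$. Call a set $A$ of size $m$ exceptional in either of two cases:

1. $0<\mu_m<1$, and $Q_A(g,\delta)\le\varepsilon^2$ for some $g$ and some $|\delta|\le\delta_m$.
2. $m\ge m_1$ and $Q_A^*\le m\varepsilon^2$.

A set of the second kind contains at least $m/(2m_1)$ disjoint subsets of size $m_1$, whose values of $Q^*$ sum to at most $m\varepsilon^2$. At least half of them have $Q^*\le4m_1\varepsilon^2$. Lemma B.1 therefore shows that, uniformly over partitions, the exceptional clusters contain $o(n)$ subjects. By Lemma A.1, their total cost is at least $-o(np)$.

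*Other clusters.* Let $A$ be a set of size $m$ that is not exceptional.

If $\mu_m\le0$, Lemma A.3 gives $\ell(A)\ge(r\pi_0-o(1))p\log p$. If $m\ge m_1$, it gives $\ell(A)\ge cmpL^2$.

If $0<\mu_m<1$, the integrand in (7) is at most $e^{-cpL^2}$ outside $\mathcal N_{h_A}\cap\{|\delta|\ge\delta_m\}$, and at most $e^{Cp}$ inside. Lemma A.2(b) gives $\ell(A)\ge(r+\mu_m-\eta-o(1))p\log p$.

*Conclusion.* Call a cluster atypical if its size differs from $m^*$, or if its set $\Xi$ violates the applicable condition (i) or (ii). For $|A|=m^*$, split the integral (7) into its typical and atypical parts, and define their costs accordingly. Suppose that such an $A$ is not exceptional.

In case (i), an atypical parameter in $\mathcal N_{h_A}$ has $|\Xi|\ge s+\epsilon p/2$. By Lemma A.2(a), the atypical part costs at least $(r\pi_0+r\epsilon/2-o(1))p\log p$.

In case (ii), Lemma A.2(b) shows that no atypical parameter lies in $\mathcal N_{h_A}\cap\{|\delta|\ge\delta_{m^*}\}$. The atypical part then costs at least $cpL^2$.

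Recall that $m^*$ is the unique minimizer of $\kappa_m/m$. There is thus a $c_\epsilon>0$, the same for all small $\eta$, with the following property. A cluster that is not exceptional costs at least $(\kappa^*-2\eta)p\log p$ per subject, and at least $(\kappa^*+c_\epsilon)p\log p$ per subject if it is atypical.

A configuration with more than $\epsilon n$ subjects in atypical clusters therefore costs at least

$$(\kappa^*-2\eta+\epsilon c_\epsilon-o(1))\,np\log p.$$

Choose $3\eta<\epsilon c_\epsilon$, so that this exceeds (15) by $cnp\log p$. Each partition has at most $2^n$ markings of its clusters as typical or atypical. Inequality (9), multiplied by $2^n$, completes the proof. ∎

### Proof of Corollary 3.4

The largest $m$ with $\mu_m\le0$ is $m_0=1+\lfloor l\theta/(\theta-2)\rfloor$. If $0<\mu_m<1$, then $m-1<(l+1)\theta/(\theta-2)<2m_0$, so $m\le2m_0$. Hence

$$\kappa_m/m>r/(2m_0)\ge r\pi_0/m_0,$$

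and $m^*=m_0$. ∎
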